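# Streaming Space Complexity of All Functions of a Commutative Aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Chestnut, Woodruff and Yang determined which sums $\sum_i g(|v_i|)$ over an integer frequency vector can be approximated in sub-polynomial space, except when $g$ is nearly periodic. We prove one-pass and multi-pass zero-one laws that have no exceptional class and in which the integers are replaced by an arbitrary commutative monoid. The value of a key may thus be a vector of counts, a maximum, a capped counter, a union of sets, or any other order-independent aggregate of its updates. For one pass over a finite monoid, an explicit parameter of $g$ gives the space complexity up to polylogarithmic factors and the dependence on the accuracy. The main tool is a CountSketch that achieves an $\ell_2$ error guarantee in monoids that have no subtraction.

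## 1 Introduction

Alon, Matias and Szegedy [1] asked which functions of the frequencies of a stream can be approximated with little memory. For sums $\sum_i g(|v_i|)$, the monotone cases were settled by Braverman and Ostrovsky [6] and by Braverman and Chestnut [4]. Braverman, Chestnut, Woodruff and Yang [5] then classified every $g$ outside a class that they call nearly periodic. Wang [21] and Pettie and Wang [18] have since given sketches for many nearly periodic functions, and [18] also treats many functions on $\mathbb R^d$. Those results give sufficient conditions for tractability, but not a characterization.

A frequency is only one way to summarize the updates of a key. Wang [20] introduced a model in which the updates lie in any commutative monoid, the general setting for summaries that do not depend on arrival order. That paper counts the nonzero keys over finite fields and leaves even this problem open for general monoids. Particular aggregates have been studied separately, for example dominance norms [9] and cascaded norms [15]. The reductions from streaming algorithms to linear sketches [17, 16] rely on deletions, which a monoid need not offer.

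We extend the zero-one laws of [5] to this model, for nonnegative functions vanishing at $0$, and we make the laws quantitative. Our parameters are weighted versions of the quantity $n/q^2$ in the ShortLinearCombination problem of [5]. The main difficulty is the algorithm. CountSketch [7] works because randomly signed values cancel, and a monoid may have neither negatives nor any nontrivial homomorphism to a group. We prove that a weak form of cancellation holds in every commutative monoid, and that it is enough.

### 1.1 Applications

#### 1.1.1 Group-By Queries

Let $s$ be the total of a customer's purchases and $\mu$ the largest one, and consider summing a function of $(s,\mu)$ over all customers. Our laws show that $(s+\mu)^2$ is tractable in one pass, that $s^2\log(1+\mu)$ is tractable in two passes but not in one, and that $s\mu$ is intractable in any constant number of passes.

#### 1.1.2 Moments and Distinct Counts

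The second moment of any monotone subadditive statistic of the aggregate can be approximated in polylogarithmic space. So can the number of nonzero keys, which answers the question of [20] up to polylogarithmic factors. Both facts are cases of Corollary 6.

### 1.2 Problem Definition

Let $(\mathcal M,+,0)$ be a commutative monoid. Fix a finite *range* $X\subseteq\mathcal M$ containing $0$, and write $tX$ for the set of sums of $t$ elements of $X$. A stream is a list of updates $(i,a)\in[n]\times X$. The *value* $v_i$ of key $i$ is the sum of its updates. Let $\mathcal D(n,m,X)$ be the set of streams with at most $m$ updates in which all values lie in $X$ after every prefix. The turnstile model is the case $\mathcal M=\mathbb Z$, $X=\{-M,\dots,M\}$.

Throughout, $n\ge2$, $m\ge 1$, $0<\epsilon\le1/2$, and $g:\mathcal M\to\mathbb R_{\ge0}$ satisfies $g(0)=0$. Put $g(V)=\sum_i g(v_i)$.

**Definition 1.** An algorithm solves $(g,\epsilon)$-SUM if its output lies in $(1\pm\epsilon)g(V)$ with probability at least $2/3$.

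Space is the number of bits, at least one, retained between updates. Our algorithms pay for their random seeds, while our lower bounds allow free randomness. Appendix B bounds the temporary working space as well.

Let $L\ge2$ be an integer such that $n$, $m$, $1/\epsilon$ and $|(m+L)X|$ are at most $2^L$, and the nonzero values of $g$ on $X$ lie in $[2^{-L},2^L]$. This is the word size of the problem. Apart from the condition on $g$, one can take $L=O(\log(nm|\mathcal M|/\epsilon))$ for a finite monoid and $L=O(d\log(dnmM/\epsilon))$ for $X=\{-M,\dots,M\}^d$.

### 1.3 Organization

Section 2 states the results, and Section 3 supplies the definitions and the known tools. Section 4 builds the sketch and then gives the algorithms, the lower bounds and the zero-one laws. Section 5 describes what remains open.

## 2 Our Results

We attach three numbers between $1$ and $n$ to $(g,n,X)$. They are defined in Section 3. The *jump* $J$ is large if a short sum of elements with small $g$-values has a large $g$-value. The *drop* $R$ is large if adding an element with small $g$-value can destroy a large $g$-value. The *unpredictability* $Q_\epsilon$ is large if adding a short sum of such elements can change a large $g$-value by an $\epsilon$ fraction.

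**Theorem 2 (1-pass space).** For every $\mathcal M$, $X$ and $g$:

1. $(g,\epsilon)$-SUM on $\mathcal D(n,m,X)$ can be solved in one pass with $O(\epsilon^{-2}L^{15}Q_{\epsilon/420})$ bits.
2. Solving $(g,\epsilon/4)$-SUM on $\mathcal D(n,2n^2,(n+1)X)$ in one pass requires $\Omega(\epsilon Q_\epsilon)$ bits.

**Theorem 3 (Multi-pass space).** For every $\mathcal M$, $X$ and $g$:

1. $(g,\epsilon)$-SUM on $\mathcal D(n,m,X)$ can be solved in two passes with $O(\epsilon^{-2}L^{15}JR)$ bits.
2. Solving $(g,1/8)$-SUM on $\mathcal D(n,2n^2,(n+1)X)$ in $p$ passes requires $\Omega(\max\{J,R\}/p)$ bits.

If $\mathcal M$ is finite and $X=\mathcal M$, then $(n+1)X=X$. For $m=2n^2$ the upper and lower bounds then concern the same streams.

### Zero-One Laws for All Functions

Asking that $J$, $R$ or $Q_\epsilon$ be sub-polynomial leads to three conditions on $g$, which we name after their counterparts in [5]. The next two theorems hold for growing ranges whose elements and $g$-values have sub-polynomial bit length, as specified in Section 3.

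**Theorem 4 (1-pass Zero-One Law).** A function is 1-pass tractable if and only if it is additively predictable.

**Theorem 5 (2-pass Zero-One Law).** A function is 2-pass tractable if and only if it is additively slow-jumping and additively slow-dropping. No further function becomes tractable with sub-polynomially many passes.

The case $\mathcal M=\mathbb Z$ gives laws for the model of [5] without its normality hypothesis. The cases $\mathbb Z^d$ and $\mathbb Z_{\ge0}^d$ classify functions of several variables, with and without deletions.

**Corollary 6.** Let $f:\mathcal M\to\mathbb R_{\ge0}$ satisfy $f(0)=0$ and $|f(x+a)-f(x)|\le f(a)$ for all $x,a$. For fixed $k>0$, $(f^k,\epsilon)$-SUM can be solved in one pass with $\max\{1,n^{1-2/k}\}\cdot\mathrm{poly}(L/\epsilon)$ bits.

The hypothesis holds for every monotone subadditive $f$ with $f(0)=0$, and for $f(x)=\mathbf 1(x\ne0)$ on every monoid.

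## 3 Preliminaries

A list $\mathbf a=(a_1,\dots,a_t)$ may be empty and may have repeated entries. Its sum is $\Sigma\mathbf a$. We say that $x$ *divides* $y$ if $x+z=y$ for some $z\in\mathcal M$. For a threshold $T>0$, define

$$w_T(a)=\left\lceil\sqrt{1+n\,g(a)/T}\right\rceil,\qquad w_T(\mathbf a)=\sum_j w_T(a_j).$$

These weights are nonincreasing in $T$. For $W\ge1$,

$$g(V)\le WT\quad\Longrightarrow\quad\sum_i w_T(v_i)^2\le 8Wn.\tag{1}$$

**Definition 7.** Each parameter below is the maximum of $1$ and the indicated quantities. All lists are over $X$.

- $J$: the quantities $n/w_T(\mathbf a)^2$, where $T=g(\Sigma\mathbf a)>0$.
- $R$: the quantities $\left(\frac1n+\frac{\max\{g(a),\,g(a+b)\}}{g(b)}\right)^{-1}$, where $a\in nX$, $b\in X$ and $g(b)>0$.
- $Q_\epsilon$: the quantities $n/w_T(\mathbf a)^2$, where $x\in X$, $y=x+\Sigma\mathbf a$, $T=\max\{g(x),g(y)\}$ and $|g(x)-g(y)|>\epsilon T$.

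Only lists with fewer than $\sqrt n$ entries give a quantity above $1$, so the maxima are attained.

For the asymptotic statements, a *sub-polynomial* function is a nondecreasing $h\ge2$ with $h(N)=N^{o(1)}$. Fix ranges $X_1,X_2,\dots$ with $X_N+X_{N'}\subseteq X_{N+N'}$ and $\log|X_N|\le N^{o(1)}$. Boxes in $\mathbb Z^d$ are an example. We assume that the nonzero values of $g$ on $X_N$ satisfy $|\log g(x)|\le N^{o(1)}$. This is our form of the assumption in [5] that values of $g$ fit in sub-polynomial space. The lower bounds do not use it.

**Definition 8.** The function $g$ is *$p$-pass tractable* if for every sub-polynomial $h$ there is a sub-polynomial $h^*$ such that, for all $N \geq 2$, $(g,1/h(N))$-SUM on $\mathcal D(N,N,X_N)$ can be solved in $p$ passes with $h^*(N)$ bits.

For groups, and so for the turnstile model, the restriction on the stream length can be dropped (Appendix B).

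**Definition 9.** Put $\|\mathbf a\|_g=\big(\sum_j\sqrt{g(a_j)}\big)^2$. Each condition below must hold for all $N$, all $a,b,x\in X_N$, and all lists $\mathbf a$ of at most $N$ elements of $X_N$.

- $g$ is *additively slow-jumping* if, for some sub-polynomial $h$, we have $g(\Sigma\mathbf a)\le h(N)\|\mathbf a\|_g$.
- $g$ is *additively slow-dropping* if, for some sub-polynomial $h$, we have $g(b)\le h(N)\max\{g(a),g(a+b)\}$.
- $g$ is *additively predictable* if for every sub-polynomial $h_0$ there is a sub-polynomial $h$ such that, with $y=x+\Sigma\mathbf a$ and $T=\max\{g(x),g(y)\}$,
$$|g(x)-g(y)|>T/h_0(N)\quad\Longrightarrow\quad T\le h(N)\|\mathbf a\|_g.$$

For example, the nearly periodic function $g_{np}$ of [5] is the 2-adic absolute value. If $g_{np}(x)\ne g_{np}(y)$, the ultrametric inequality forces $g_{np}(a_j)\ge T$ for some $j$. Hence $g_{np}$ is additively predictable.

### 3.1 Point Queries, Rearrangement, and Communication Complexity

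**Definition 10.** An *$\eta$-point query algorithm of cost $S\ge1$* takes parameters $T>0$, $W\ge1$ and $0<\delta<1/2$, and always uses $O(SW\log(n/\delta))$ bits. If $g(V)\le WT$, then with probability at least $1-\delta$ it provides numbers $\hat g_i\in(1\pm\eta)\max\{g(v_i),T\}$ for all $i\in[n]$.

The next lemma is a version of the layering method of Indyk and Woodruff [13]. It is proved in Appendix A.

**Lemma 11.** A $p$-pass $(\epsilon/140)$-point query algorithm of cost $S$ yields a $p$-pass $(g,\epsilon)$-SUM algorithm with $O(\epsilon^{-2}L^5S)$ bits.

**Theorem 12 (Steinitz lemma [12]).** For any norm on $\mathbb R^L$, a finite list of vectors of norm at most $1$ with sum zero can be reordered so that every partial sum has norm at most $L$.

Let $d_H^2(P,P')=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}$ be the squared Hellinger distance. Information is measured in bits.

**Theorem 13 ([3, 14]).**

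1. Total variation distance is at most $\sqrt2\,d_H$. If $\xi$ is a uniform bit and $\Pi\sim P_\xi$, then $d_H^2(P_0,P_1)\le I(\xi;\Pi)$.
2. Let $P_\beta$ be the transcript distribution of a private-coin blackboard protocol in which player $j\in[t]$ holds the bit $\beta_j$. Then $d_H^2(P_{\mathbf 0},P_{\mathbf 1})\le4\sum_j d_H^2(P_{\mathbf 0},P_{e_j})$, where $e_j$ is the $j$th unit vector.

Jayram [14] proves the second part when $t$ is a power of two, with the constant $\prod_{\ell\ge1}(1-2^{-\ell})^{-1}<4$. Adding silent players gives every $t$.

## 4 Zero-One Laws for All Functions

### 4.1 Our Techniques

After hashing, the keys that collide with a given key all have small weight. Every update to such a key divides an element of small weight. An update without this property must belong to the key of interest, so we can set it aside.

We map the other updates to an abelian group $\Gamma$, where random signs make sense. The group is built only from relations among divisors of light elements. Imposing every relation of $\mathcal M$ could collapse it, as happens for a capped counter.

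We then have to return from $\Gamma$ to $\mathcal M$. An equation in $\Gamma$ may have a very long derivation, and we cannot afford an error at each step. Lemma 17 shows that every such equation becomes true in $\mathcal M$ once one fixed element is added to both sides. That element is a sum of only $O(L^4)$ light elements.

The lower bounds come from a single weighted form of the disjointness and index reductions of [5].

### 4.2 CountSketch Without Subtraction

Let $w:X\to\{1,2,\dots\}$ be any function with $w(0)=1$, extended to lists by summation. For $x,y\in X$ define

$$\rho(x,y)=\min\{w(\mathbf a)+w(\mathbf a'):\ x+\Sigma\mathbf a=y+\Sigma\mathbf a'\},$$

where $\mathbf a$ and $\mathbf a'$ are lists over $X$. Concatenating lists shows that $\rho$ satisfies the triangle inequality. Also $\rho(x,0)\le w(x)$. We write $\rho_T$ when $w=w_T$.

**Theorem 14.** Let $F\ge n$ and $0<\Delta\le\sqrt n$. There is a one-pass sketch of $O(L^{10}F/\Delta^2)$ bits that provides estimates $\hat v_i\in X$ with the following guarantee. If $\sum_j w(v_j)^2\le F$, then for each $i$ we have $\rho(\hat v_i,v_i)<\Delta$ with probability at least $4/5$.

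Put $\tau=\Delta/(80L^4)$. If $\tau<1$, the space bound lets us store all $n$ values. So assume $\tau\ge1$, and define

$$A=\{a\in X:w(a)\le\tau\},\qquad D=\{x\in X: x\text{ divides an element of }A\}.$$

Then $0\in A\subseteq D$. Since $|(L+1)X|\le2^L$, the pigeonhole principle gives:

$$\text{a list over }X\text{ whose sublists have distinct sums has at most }L\text{ entries.}\tag{2}$$

This counting argument is familiar from dissociated sets and from [10]. The next proof combines it with a sampling argument in the manner of Clarkson [8].

**Lemma 15.** Some sum $c$ of at most $3L^2$ elements of $A$ is divisible by every element of $D$.

*Proof.* Call a position in a list over $A$ *essential* if its entry does not divide the sum of the other entries. Distinct sets $S,S'$ of essential positions have distinct sums. Indeed, suppose the sums agree and $j\in S\setminus S'$. Then entry $j$ divides the sum over $S'$, and hence the sum of all entries other than $j$. By (2), there are at most $L$ essential positions.

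Let $A'\subseteq A$ be nonempty, and draw $2L$ entries independently and uniformly from $A'$. By symmetry, the last position is essential with probability at most $1/2$. Hence some sum of $2L-1$ elements of $A'$ is divisible by at least half of the elements of $A'$.

Start with $A'=A$, remove those elements, and repeat. Since $|A|\le2^L$, nothing remains after $L+1$ rounds. Let $c$ be the total of the sums chosen. It has at most $(2L-1)(L+1)\le3L^2$ terms. Every element of $A$ divides it, and therefore so does every element of $D$. ∎

For a list $b_1,\dots,b_k$ and $S\subseteq[k]$, write $b(S)=\sum_{l\in S}b_l$.

**Lemma 16.** There are $b_1,\dots,b_L\in D$ such that every $x\in D$ has sets $S_x,S'_x\subseteq[L]$ with

$$Lc+x+b(S_x)=Lc+b(S'_x).$$

*Proof.* Call a list $b_1,\dots,b_k$ over $D$ *$t$-free* if the $2^k$ elements $tc+b(S)$ are distinct. Let $k(t)$ be the greatest length of a $t$-free list. A $(t+1)$-free list is $t$-free, so (2) gives $L\ge k(0)\ge k(1)\ge\dots\ge0$. Thus $k(t)=k(t+1)$ for some $t\le L$. Fix a $(t+1)$-free list of this length.

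Append $x\in D$ to it. The result is not $t$-free, so two different sublists have the same sum after $tc$ is added. They cannot both omit the new entry, because the original list is $t$-free. Suppose both contain it, so that $tc+x+b(S)=tc+x+b(S')$ with $S\ne S'$. Since $x$ divides $c$, this implies $(t+1)c+b(S)=(t+1)c+b(S')$, a contradiction.

Hence $tc+x+b(S_x)=tc+b(S'_x)$ for some $S_x,S'_x$. Add $(L-t)c$ to both sides, and pad the list with zeros to length $L$. ∎

Define $\phi(x)=\mathbf 1_{S'_x}-\mathbf 1_{S_x}\in\{-1,0,1\}^L$. Let $\Lambda\subseteq\mathbb Z^L$ be the subgroup generated by the *relation vectors*

$$\pm\big(\phi(x)+\phi(y)-\phi(x+y)\big),\qquad x,\ y,\ x+y\in D.$$

Let $\Gamma=\mathbb Z^L/\Lambda$, and let $[x]$ be the class of $\phi(x)$. Then $[0]=0$, and $[x]+[y]=[x+y]$ whenever $x,y,x+y\in D$. For a list $\mathbf x$ over $D$ put $[\mathbf x]=\sum_j[x_j]$.

The next lemma is the heart of the paper. It uses the Steinitz lemma to keep intermediate vectors small, as Eisenbrand and Weismantel [11] do for integer programs.

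**Lemma 17 (Cancellation).** If lists $\mathbf x,\mathbf y$ over $D$, of any lengths, satisfy $[\mathbf x]=[\mathbf y]$, then

$$\Sigma\mathbf x+5L^2c=\Sigma\mathbf y+5L^2c.$$

*Proof.* Put $K=3L+3$. For $z\in\mathbb Z^L$ with all entries at least $-K$, let

$$\Phi(z)=Lc+\sum_l(K+z_l)\,b_l\in\mathcal M.$$

If all entries of $z$ are at least $1-K$, this sum contains the terms $Lc+b(S_x)$. Lemma 16 then gives

$$x+\Phi(z)=\Phi(z+\phi(x))\qquad\text{for all }x\in D.\tag{3}$$

By hypothesis, the vectors $\phi(x_j)$, the vectors $-\phi(y_j)$, and some list of relation vectors together sum to zero. Each has $\ell_\infty$ norm at most $3$. By Theorem 12, they can be ordered so that all partial sums lie in $[-3L,3L]^L$. Consider a step from one partial sum $z$ to the next, $z'$.

- If $z'=z+\phi(x_j)$, then $x_j+\Phi(z)=\Phi(z')$ by (3).
- If $z'=z-\phi(y_j)$, then $\Phi(z)=y_j+\Phi(z')$ by (3).
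- If $z'=z+\phi(x)+\phi(y)-\phi(x+y)$, put $z_0=z-\phi(x+y)$. The entries of $z_0$ and of $z_0+\phi(x)$ are at least $-3L-2=1-K$. Three uses of (3) give $\Phi(z)=x+y+\Phi(z_0)=\Phi(z')$. For the opposite sign, exchange $z$ and $z'$.

So the following element does not change from step to step: $\Phi$ of the current partial sum, plus the $x_j$ not yet processed, plus the $y_j$ already processed. Comparing the start with the end gives $\Sigma\mathbf x+\Phi(0)=\Sigma\mathbf y+\Phi(0)$.

Each $b_l$ divides $c$, and $L+KL\le5L^2$. Hence $\Phi(0)$ divides $5L^2c$, and the lemma follows. ∎

For $\gamma\in\Gamma$, let $|\gamma|$ be the least value of $w(\mathbf a)+w(\mathbf a')$ over lists $\mathbf a,\mathbf a'$ over $A$ with $\gamma=[\mathbf a]-[\mathbf a']$. If there are no such lists, put $|\gamma|=\infty$. This length is symmetric and subadditive. We show that random signs cancel in it by passing to characters. This is a standard device for invariant metrics on abelian groups [2], and it also underlies the sketches of [18, 21].

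**Lemma 18.** Let $a_1,\dots,a_r\in A$ satisfy $\sum_jw(a_j)^2\le\tau^2$, and let $\sigma_j$ be pairwise independent uniform signs. Then $\zeta=\sum_j\sigma_j[a_j]$ satisfies $|\zeta|\le80L^2\tau$ with probability at least $9/10$.

*Proof.* Let $\psi(\gamma)=e^{-|\gamma|/(10\tau)}$. An element $\gamma$ of finite length has a representative $z\in\mathbb Z^L$ with $\|z\|_1\le L|\gamma|$. Using $\tau\le2^{L/2}$, we get

$$\sum_{\gamma\in\Gamma}e^{-|\gamma|/(20\tau)}\le\sum_{z\in\mathbb Z^L}e^{-\|z\|_1/(20L\tau)}\le(1+40L\tau)^L\le e^{3L^2}.\tag{4}$$

In particular $\psi\in\ell_2(\Gamma)$, and $\|\psi\|_2\ge\psi(0)=1$. By Plancherel's theorem there is a probability measure $\nu$ on the characters of $\Gamma$ such that

$$d(\gamma):=\frac{\|\psi(\cdot+\gamma)-\psi\|_2^2}{\|\psi\|_2^2}=\int|\chi(\gamma)-1|^2\,d\nu(\chi).$$

Translation by $[a]$, for $a\in A$, changes each finite length by at most $w(a)\le\tau$. Therefore

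$$d([a])\le\big(e^{w(a)/(10\tau)}-1\big)^2\le\big(0.11\,w(a)/\tau\big)^2.$$

Fix $\chi$ and write $\chi([a_j])=e^{\mathrm i\theta_j}$ with $|\theta_j|\le\pi$. Then

$$\mathbb E|\chi(\zeta)-1|^2\le\mathbb E\Big(\sum_j\sigma_j\theta_j\Big)^2=\sum_j\theta_j^2\le\frac{\pi^2}4\sum_j|\chi([a_j])-1|^2.$$

Integrating gives $\mathbb E\,d(\zeta)\le\frac{\pi^2}4(0.11)^2<1/10$. So $d(\zeta)\le1$ with probability at least $9/10$. In that event,

$$\frac12\le\Big(1-\frac{d(\zeta)}2\Big)\|\psi\|_2^2=\sum_\gamma\psi(\gamma+\zeta)\psi(\gamma)\le e^{-|\zeta|/(20\tau)}\,e^{3L^2}.$$

The last step uses (4) and $|\gamma+\zeta|+|\gamma|\ge(|\zeta|+|\gamma|)/2$. Hence $|\zeta|\le20\tau(3L^2+\ln2)\le80L^2\tau$. ∎

**Algorithm 1 (CountSketch over $\mathcal M$).**

1. Let $B$ be the least power of two that is at least $10F/\tau^2$. Hash the keys pairwise independently into $B$ cells. Independently, choose pairwise independent signs $\sigma_j$. Each cell holds $Y\in\mathcal M$ and $Z\in\mathbb Z^L$, both initially zero.
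2. On update $(j,x)$, go to the cell of $j$. If $x\in D$, add $\sigma_j\phi(x)$ to $Z$. Otherwise add $x$ to $Y$.
3. To estimate $v_i$, go to the cell of $i$ and let $\gamma\in\Gamma$ be the class of $\sigma_iZ$. Find a list $\mathbf y$ of at most $m$ elements of $D$ with $Y+\Sigma\mathbf y\in X$ and $|\gamma-[\mathbf y]|\le80L^2\tau$. Return $\hat v_i=Y+\Sigma\mathbf y$, or $0$ if there is no such list.

*Proof of Theorem 14.* We have $Y\in mX$ and $\|Z\|_\infty\le m$, so a cell takes $O(L^2)$ bits. There are $O(L^8F/\Delta^2)$ cells, and the seeds take $O(L+\log B)$ bits.

Fix $i$, and let $I$ be the set of other keys in its cell. By Markov's inequality, $\sum_{j\in I}w(v_j)^2\le\tau^2$ with probability at least $9/10$. Assume this, so that $v_j\in A$ for all $j\in I$.

Every update and every intermediate value of a key $j\in I$ lies in $X$ and divides $v_j$, so it lies in $D$. Thus key $j$ adds nothing to $Y$. By induction over its updates, it adds $\sigma_j[v_j]$ to the class of $Z$.

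Let $\mathbf x$ be the list of those updates of key $i$ that lie in $D$. Then

$$v_i=Y+\Sigma\mathbf x,\qquad\gamma=[\mathbf x]+\sigma_i\sum_{j\in I}\sigma_j[v_j].$$

By Lemma 18, with probability at least $9/10$ the list $\mathbf x$ is a valid choice in step 3. The list $\mathbf y$ actually chosen then satisfies $|[\mathbf x]-[\mathbf y]|\le160L^2\tau$. So $[\mathbf x]+[\mathbf a]=[\mathbf y]+[\mathbf a']$ for lists $\mathbf a,\mathbf a'$ over $A$ of total weight at most $160L^2\tau$. Applying Lemma 17 and adding $Y$ gives

$$v_i+\Sigma\mathbf a+5L^2c=\hat v_i+\Sigma\mathbf a'+5L^2c.$$

The element $5L^2c$ is a sum of at most $15L^4$ elements of $A$. Therefore

$$\rho(\hat v_i,v_i)\le160L^2\tau+30L^4\tau\le70L^4\tau<\Delta.\qquad∎$$

### 4.3 Two Pass Algorithm

As in [5], the first pass finds a small set of keys containing all the heavy ones, and the second computes their values exactly. Put $r=\lceil\sqrt{2R}\,\rceil$ and $\Delta=\sqrt{n/J}/(3r)$.

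**Lemma 19.** If $R\le n/2$, $b\in X$ and $g(b)\ge T$, then $\rho_T(b,0)\ge3\Delta$.

*Proof.* Suppose not. Then $b+\Sigma\mathbf a=\Sigma\mathbf a'$, where both lists have $w_T$-weight below $3\Delta$. Put $T'=T/r^2$. Since $w_{T'}\le r\,w_T$, both lists have $w_{T'}$-weight below $\sqrt{n/J}$. Weights are nonincreasing in the threshold, so the definition of $J$ forces $g(\Sigma\mathbf a)<T'$ and $g(\Sigma\mathbf a')<T'$.

The element $a=\Sigma\mathbf a$ has fewer than $\sqrt n$ terms, so it lies in $nX$. The definition of $R$ now gives

$$\frac1R\le\frac1n+\frac{\max\{g(a),g(a+b)\}}{g(b)}<\frac1n+\frac1{2R}\le\frac1R,$$

a contradiction. ∎

*Proof of Theorem 3(1).* If $R>n/2$, store all values. Otherwise, by Lemma 11 it suffices to give a two-pass $0$-point query algorithm of cost $L^{10}JR$.

In the first pass, run $O(\log(n/\delta))$ independent copies of the sketch of Theorem 14, with $w=w_T$, $F=8Wn$ and the above $\Delta$. Mark key $i$ if more than half of the copies give $\rho_T(\hat v_i,0)>2\Delta$. Abort if more than $F/\Delta^2=O(WJR)$ keys are marked. In the second pass, compute the values of the marked keys. Report $\max\{g(v_i),T\}$ for those keys and $T$ for the rest.

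Suppose $g(V)\le WT$. By (1) and a Chernoff bound, with probability at least $1-\delta$ every key has $\rho_T(\hat v_i,v_i)<\Delta$ in more than half of the copies. Then every key with $g(v_i)\ge T$ is marked, by Lemma 19. Every marked key has $w_T(v_i)\ge\rho_T(v_i,0)>\Delta$, so by (1) the algorithm does not abort. ∎

### 4.4 One Pass Algorithm

With one pass we must evaluate $g$ at the estimate itself.

**Lemma 20.** Let $0<\eta\le1/2$ and $x,x'\in X$. If $\rho_T(x,x')<\sqrt{n/Q_{\eta/3}}$, then $\max\{g(x'),T\}\in(1\pm\eta)\max\{g(x),T\}$.

*Proof.* Put $f=\max\{g,T\}$. Write $y=x+\Sigma\mathbf a=x'+\Sigma\mathbf a'$, where both lists have $w_T$-weight below $\sqrt{n/Q_{\eta/3}}$.

Let $T'=\max\{g(x),g(y)\}$. If $T'\le T$, then $f(x)=f(y)$. Otherwise $w_{T'}(\mathbf a)\le w_T(\mathbf a)$, so the definition of $Q_{\eta/3}$ gives $|g(x)-g(y)|\le\eta T'/3$. In both cases, the smaller of $f(x)$ and $f(y)$ is at least $1-\eta/3$ times the larger.

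The same holds for $x'$ and $y$. Hence $f(x')/f(x)$ lies between $(1-\eta/3)^2\ge1-\eta$ and $(1-\eta/3)^{-2}\le1+\eta$. ∎

*Proof of Theorem 2(1).* Let $\eta=\epsilon/140$. Run $O(\log(n/\delta))$ independent copies of the sketch of Theorem 14, with $w=w_T$, $F=8Wn$ and $\Delta=\sqrt{n/Q_{\eta/3}}$. Let $\hat g_i$ be the median of the numbers $\max\{g(\hat v_i),T\}$. By (1), Lemma 20 and a Chernoff bound, this is an $\eta$-point query algorithm of cost $L^{10}Q_{\eta/3}$. Apply Lemma 11. ∎

### 4.5 One Pass Lower Bounds

The following lemma uses the information complexity method of [3]. We state it for several passes so that Section 4.6 can use it too.

**Lemma 21.** Let $x$ and $x_j^0,x_j^1$ ($j\in[t]$) lie in $\mathcal M$. For $\beta\in\{0,1\}^t$ put $v(\beta)=\sum_jx_j^{\beta_j}$. Let the range $X'$ contain the sum of every sublist of $(x,x_1^{\beta_1},\dots,x_t^{\beta_t})$, for all $\beta$.

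Suppose that $g(x+v(\mathbf 0))$ and $g(x+v(\mathbf 1))$ have maximum $T>0$ and differ by at least $\epsilon T$. Let $q=\sum_jw_j$, where the $w_j$ are positive and

$$w_j^2\ge1+\frac nT\max\{g(v(\mathbf 0)),\,g(v(e_j))\}.$$

If $p=1$ or $x=0$, then every $p$-pass, $s$-bit algorithm for $(g,\epsilon/4)$-SUM on $\mathcal D(n,tn+1,X')$ has $ps\ge\epsilon n/(576q^2)$.

*Proof.* Since $ps\ge1$, we may assume $\epsilon n\ge4q^2$. Then $k_j=\lfloor\epsilon n/(4qw_j)\rfloor$ is at least $1$, and

$$\sum_jk_jw_j^2\le\frac{\epsilon n}4,\qquad\sum_j\frac1{k_j}\le\frac{8q^2}{\epsilon n}.\tag{5}$$

*The protocol.* Use $k=1+\sum_j(k_j-1)\le n$ keys. Choose a uniformly random partition of $[k]$ into a single key $i^*$ and sets $U_1,\dots,U_t$ with $|U_j|=k_j-1$. The public randomness $\mathcal P$ consists of this partition and the algorithm's random string.

Player $j$ holds $\beta_j$ and defines bits $y_{j,i}$ as follows. She sets $y_{j,i^*}=\beta_j$, draws $y_{j,i}$ privately and uniformly for $i\in U_j$, and sets the other bits to $0$. Her part of the stream is $(i,x_j^{y_{j,i}})$ for $i=1,\dots,k$.

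The players run the algorithm in order for $p$ passes, and each writes the memory on the blackboard after her part. Let $\Pi$ be the transcript, and let $P_\beta$ be its distribution given $\mathcal P$. If $p=1$, the update $(i^*,x)$ is applied to the last memory state. In all cases the output is a function of $(\mathcal P,\Pi)$.

*The inputs $\mathbf 0$ and $\mathbf 1$ are distinguished.* A key in $U_j$ has value $v(\mathbf 0)$ or $v(e_j)$. By (5), the keys other than $i^*$ contribute at most $\epsilon T/4$ to $g(V)$. So one of the inputs $\mathbf 0,\mathbf 1$ always gives $g(V)\ge T$, and the other always gives $g(V)\le(1-3\epsilon/4)T$.

A $(1\pm\epsilon/4)$-approximation separates these cases. Hence $P_{\mathbf 0}$ and $P_{\mathbf 1}$ have expected total variation distance at least $1/3$. Theorem 13 and Jensen's inequality give

$$\frac1{18}\le\mathbb E\,d_H^2(P_{\mathbf 0},P_{\mathbf 1})\le4\sum_j\mathbb E\,d_H^2(P_{\mathbf 0},P_{e_j}).\tag{6}$$

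*A single player reveals little.* Fix $j$ and take $\beta=\xi e_j$ for a uniform bit $\xi$. Let $U=U_j\cup\{i^*\}$, and let $\mathcal P_j$ be $\mathcal P$ with the position of $i^*$ inside $U$ forgotten. Given $\mathcal P_j$, the players' bit vectors are independent, the bits $(y_{j,i})_{i\in U}$ are independent and uniform, and $i^*$ is uniform on $U$ and independent of all the bits and of $\Pi$. Therefore

$$I(\xi;\Pi\mid\mathcal P)\le\frac1{k_j}\,I\big((y_{j,i})_{i\in U};\Pi\mid\mathcal P_j\big).$$

Conditioning on the other players' bits can only increase the last mutual information, by independence. Given those bits, $\Pi$ is determined by the $p$ messages of player $j$, so the mutual information is at most $ps$.

By Theorem 13(1), $\mathbb E\,d_H^2(P_{\mathbf 0},P_{e_j})\le ps/k_j$. With (5) and (6) this yields $1/18\le32\,ps\,q^2/(\epsilon n)$. ∎

*Proof of Theorem 2(2).* We may assume $Q_\epsilon>1$. Take $x$ and $\mathbf a=(a_1,\dots,a_t)$ attaining it, so that $t<\sqrt n$. Apply Lemma 21 with $p=1$, $x_j^0=0$, $x_j^1=a_j$, $w_j=w_T(a_j)$ and $X'=(n+1)X$. Here $n/q^2=Q_\epsilon$ and $tn+1\le2n^2$. ∎

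### 4.6 Multi-Pass Lower Bounds

*Proof of Theorem 3(2).* We apply Lemma 21 twice, with $x=0$, $\epsilon=1/2$ and $X'=(n+1)X$.

If $J>1$, take a list attaining it and set $x_j^0=0$, $x_j^1=a_j$ and $w_j=w_T(a_j)$. This gives $ps=\Omega(J)$.

If $R\ge2$, take $a,b$ attaining it, so that $g(a)\le g(b)/2$. Let $t=2$, $(x_1^0,x_1^1)=(a,0)$ and $(x_2^0,x_2^1)=(0,b)$. Then

$$v(\mathbf 0)=a,\qquad v(e_1)=0,\qquad v(e_2)=a+b,\qquad v(\mathbf 1)=b.$$

The lemma applies with $T=g(b)$ and $w_1=w_2=\sqrt{n/R}$, and gives $ps=\Omega(R)$. In the remaining cases these bounds follow from $ps\ge1$. ∎

### 4.7 Zero-One Law Proofs

*Proof of Theorem 4.* Suppose $g$ is additively predictable. Take $n=m=N$, $X=X_N$ and $\epsilon=1/h_0(N)$ with $h_0$ sub-polynomial. Since $2NX_N\subseteq X_{2N^2}$, we can choose $L=N^{o(1)}$. Let $h$ be the function that Definition 9 gives for $420h_0$. The inequality $w_T(\mathbf a)^2\ge n\|\mathbf a\|_g/T$ shows that $Q_{\epsilon/420}\le h(N)$. By Theorem 2(1), $g$ is tractable.

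Conversely, suppose $g$ is 1-pass tractable, and fix $h_0$. For $n\ge\max\{N,2\}$, every stream in $\mathcal D(n,2n^2,(n+1)X_N)$ lies in $\mathcal D(N',N',X_{N'})$ with $N'=2n^2$. Apply Theorem 2(2) to the algorithm with accuracy $1/(4h_0(N'))$. We obtain a sub-polynomial $h_1$ such that $Q_{1/h_0(N)}\le h_1(n)$ for the range $X_N$.

Choose an integer $C$ such that $h_1(n)\le\sqrt n/16$ for all $n\ge C$, and take $n=CN^4$. Then $\sqrt{n/h_1(n)}\ge4N$. Whenever $x$ and $\mathbf a$ satisfy the premise of additive predictability,

$$\sqrt{n/h_1(n)}\le w_T(\mathbf a)\le2N+\sqrt{n\|\mathbf a\|_g/T}.$$

It follows that $T\le4h_1(CN^4)\|\mathbf a\|_g$, as required. ∎

*Proof of Theorem 5.* Suppose both conditions hold with a function $h$. For $n=m=N$ and $X=X_N$ we get $J\le h(N)$ as above. Also $R\le h(N^2)$, because $nX\subseteq X_{N^2}$. Apply Theorem 3(1).

Conversely, suppose sub-polynomial space and passes suffice. As above, Theorem 3(2) gives a sub-polynomial $h_1$ with $J,R\le h_1(n)$ for the range $X_N$. Take $n=CN^4$ as before. The last display, with $T=g(\Sigma\mathbf a)$, shows that $g$ is additively slow-jumping. Since $h_1(n)\le n/2$, the bound on $R$ gives $g(b)\le2h_1(n)\max\{g(a),g(a+b)\}$ for all $a,b\in X_N$. ∎

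*Proof of Corollary 6.* Let $g=f^k$, and take $x,\mathbf a,y,T$ as in the definition of $Q_\epsilon$. Put $u_j=f(a_j)/T^{1/k}$. Since $1-\theta^k\le\max\{k,1\}(1-\theta)$ for $\theta\in[0,1]$,

$$\sum_ju_j\ge\frac{|f(x)-f(y)|}{T^{1/k}}>\frac{\epsilon}{\max\{k,1\}}.$$

Now $w_T(a_j)\ge\sqrt{1+nu_j^k}$. This is at least $\sqrt n\min\{u_j,1\}$ if $k\le2$, and at least $n^{1/k}u_j$ if $k\ge2$. Hence $Q_\epsilon=O(\epsilon^{-2}\max\{1,n^{1-2/k}\})$ for every $\epsilon$, and Theorem 2(1) applies. ∎

We can now check the examples of Section 1.1.1. The monoid consists of $(0,0)$ and the integer pairs $(s,\mu)$ with $1\le\mu\le s$, under the operation $(+,\max)$. The range $X_N$ is given by $s\le N$.

- The function $s+\mu$ is monotone and subadditive, so Corollary 6 covers its square.
- The function $s^2\log_2(1+\mu)$ is monotone and within a logarithmic factor of $s^2$, so it meets both conditions of Theorem 5. The element $x=(k^2,1)$ and the single entry $a_1=(k,k)$, with $k\to\infty$, show that it is not additively predictable.
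- The function $s\mu$ equals $k^2$ at each of those two elements and exceeds $k^3$ at their sum. It is therefore not additively slow-jumping.

## 5 What Remains Open

Theorems 4 and 5 leave no function of our setting unclassified, but the quantitative bounds have some slack. The one-pass bounds differ by $\mathrm{poly}(L/\epsilon)$ and by a constant rescaling of $\epsilon$. The multi-pass parameters $\max\{J,R\}$ and $JR$ can differ quadratically, and we do not determine the exact multi-pass complexity. For infinite monoids the lower bounds use a larger range than the algorithms. We also make no claim about running time, since the decoder is a search.

Commutativity is used throughout Section 4.2. We do not know a corresponding law for order-dependent aggregates, such as counters that can be reset.

## Appendix A: From Point Queries to Sums

*Proof of Lemma 11.* Put $\eta=\epsilon/140$ and $H=\lceil\log_2(n/\eta)\rceil=O(L)$. Let $\kappa$ be the least power of two that is at least $\eta^{-2}$.

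First suppose that we know a positive number $G\ge g(V)$. For $\ell\in[H]$ define

$$T_\ell=2^{-\ell}G,\qquad f_\ell(u)=\min\{\max\{u-T_\ell,0\},T_\ell\},\qquad \pi_\ell=\min\{1,\kappa2^{-\ell}\}.$$

For $0\le u\le G$ we have $\sum_\ell f_\ell(u)=\max\{u-T_H,0\}$. Hence $\sum_{\ell,i}f_\ell(g(v_i))$ is within $nT_H\le\eta G$ of $g(V)$.

Independently for each $\ell$, sample a set $I_\ell$ of keys pairwise independently at rate $\pi_\ell$. Run the point query algorithm on the updates of these keys, with $T=T_\ell/4$, $W=80H\kappa$ and $\delta=1/(20H)$. Call its answers $\hat g_{\ell,i}$. The estimate is

$$\sum_\ell\pi_\ell^{-1}\sum_{i\in I_\ell}f_\ell(\hat g_{\ell,i}).$$

The expected $g$-sum of $I_\ell$ is at most $\kappa T_\ell$. By Markov's inequality and a union bound, all point queries at all levels are correct with probability at least $9/10$.

*Sampling error.* Replace $\hat g_{\ell,i}$ by $g(v_i)$ in the estimate. The result has mean $\sum_{\ell,i}f_\ell(g(v_i))$. Level $\ell$ has variance at most $(G/\kappa)\sum_if_\ell(g(v_i))$, so the total variance is at most $\eta^2G^2$. The deviation from the mean is therefore at most $4\eta G$ with probability at least $15/16$.

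*Query error.* For a correct answer, $f_\ell(\hat g_{\ell,i})=f_\ell(g(v_i))$ unless $T_\ell/2<g(v_i)<4T_\ell$. In that case the two differ by at most $\eta\,g(v_i)$. Each key is in that case for at most three levels. So the sum of these error bounds over the sampled keys, weighted by $\pi_\ell^{-1}$, has mean at most $3\eta G$. It is at most $30\eta G$ with probability at least $9/10$.

Altogether the error is at most $35\eta G=\epsilon G/4$ with probability more than $2/3$.

Now run this procedure for every $G=2^r$ with $-L\le r\le2L$, taking the median of $O(\log L)$ copies for each. With probability at least $2/3$, every guess $G\ge g(V)$ has error at most $\epsilon G/4\le G/8$. Scan the guesses downward and output the first estimate that is at least $3G/8$, or $0$ if there is none.

If $g(V)=0$, the output is $0$. Otherwise $2^{-L}\le g(V)\le2^{2L}$. The smallest guess $G_0\ge g(V)$ has $g(V)>G_0/2$, so the scan stops at some $G\ge G_0$. For that guess $g(V)\ge G/4$, so the error is at most $\epsilon\,g(V)$.

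There are $O(L^2\log L)$ point query structures, each of $O(S\epsilon^{-2}L^2)$ bits. ∎

## Appendix B: Working Space and Stream Length

**Working space.** Suppose that sums of $2^{O(L)}$ elements of $X$ have unique names of $\mathrm{poly}(L)$ bits. Suppose also that addition, divisibility, membership in $X$ and $g$ are computable in $\mathrm{poly}(L)$ space, with $g$ taking rational values of $\mathrm{poly}(L)$ bits. Then the algorithms need no stored tables, and their total space exceeds the stated bounds by at most a factor $\mathrm{poly}(L)$.

The objects $c$, $b_1,\dots,b_L$ and $\phi(x)$ have $\mathrm{poly}(L)$-bit descriptions. The conclusions of Lemmas 15 and 16 can be checked by enumeration. So we recompute the lexicographically first valid choices whenever they are needed.

To test whether a vector with entries of size $2^{O(L)}$ lies in $\Lambda$, guess relation vectors one at a time and keep only their running sum. By Theorem 12, some order keeps its entries of size $2^{O(L)}$.

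To test a candidate for $\hat v_i$, guess the entries of $\mathbf y$, and of the lists that certify the length bound, one at a time. Keep only running sums, counts and weights, and finish with a test for membership in $\Lambda$. Upper bounds on $\rho_T$ are tested in the same way. These tests use nondeterministic space $\mathrm{poly}(L)$, and hence deterministic space $\mathrm{poly}(L)$ by Savitch's theorem [19].

**Stream length.** If $\mathcal M$ is a group, every element divides $0$, so $D=X$ and $Y=0$. After each prefix, the class of $Z$ is $\sum_j\sigma_j[v_j]$, summed over the keys of the cell. This class has a representative in $[-n,n]^L$, which we store in place of $Z$. The decoder uses only the class, and the class is the same as for the stream of length $n$ that lists the final values. So for groups we may take $m=n$ in the definition of $L$, whatever the length of the stream.
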